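\documentclass[letterpaper, 10 pt, draftcls, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf The Sharp Threshold for the Expected Algebraic Connectivity\\ of Unions of Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many multi-agent algorithms need communication graphs to become connected when they are accumulated over time. Hale asked how many Erd\H{o}s-R\'{e}nyi graphs, on $n$ nodes with edge probability $p=1-q$, must be accumulated before the expected algebraic connectivity of their union reaches that of a path. He showed that about $\log 3/\log(1/q)$ graphs suffice. We prove that the least such number is
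\[
\left\lceil \frac{\log n-\log\big(2\log(n/\pi)\big)+O(\log^{-3/2}n)}{(n-1)\log(1/q)}\right\rceil ,
\]
uniformly in $p$. This is a special case of a threshold formula for unequal edge probabilities, which applies to networks with forbidden links and to networks that are far from being expanders. The formula comes from determining the expected algebraic connectivity up to a factor $1+o(1)$ in a range where connectivity is a rare event. We also give two-sided bounds with explicit constants for networks of fixed size, and we evaluate them numerically.
\end{abstract}

\section{Introduction}
Agents that communicate over unreliable links rarely form a connected network at any one instant. Convergence proofs for consensus and distributed optimization therefore work with the union of the communication graphs over a window of time \cite{jadbabaie03,mesbahi10}. When links are random, one needs to know how long the window must be, and how large the algebraic connectivity $\lambda_2$ of the union then is.

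Hale \cite{hale17} studied these questions for the union $U_N$ of $N$ independent Erd\H{o}s-R\'{e}nyi graphs. His main theorem gives a number $N_{min}$ beyond which $\E[\lambda_2(U_N)]$ is at least $\lambda_{min}=2(1-\cos\frac{\pi}{n})$, the smallest algebraic connectivity of a connected graph. For large $n$ one has $N_{min}\approx\log 3/\log(1/q)$, so the union is required to have mean degree about $2n/3$. Bjorkman et al.\ \cite{bjorkman19} extended this moment method to networks with forbidden links. Both papers leave unequal edge probabilities for future work.

Random matrix theory gives better sufficient conditions. For Erd\H{o}s-R\'{e}nyi graphs, the matrix Chernoff inequality applies above mean degree $2\log n$ \cite[Section 5.3.3]{tropp15}. Kolokolnikov, Osting and von Brecht \cite{kolokolnikov} found the leading term of $\lambda_2$ at mean degree $c\log n$ with $c>1$. Rivier \cite{rivier23} matched small eigenvalues with small degrees at mean degree at least $\log n$, and Campbell, Luh and O'Rourke \cite{campbell26} obtained the fluctuations of $\lambda_2$ for fixed $p$. Below the connectivity threshold, Ducatez and Rivier \cite{ducatez23} computed the smallest non-zero eigenvalue of the typical, disconnected, graph. For unequal probabilities, the normalized Laplacian concentrates when all expected degrees are much larger than $\log n$ \cite{oliveira09}, and the random walk gap of band random graphs is known above their connectivity threshold \cite{chakraborty26}.

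These results describe typical graphs, and they do not locate the point at which $\E[\lambda_2]$ reaches $\lambda_{min}$. We will see that an Erd\H{o}s-R\'{e}nyi union is connected with probability only about $\pi^2/n^2$ at that point, so the expectation is carried by a rare event. The probability of connectivity is classical for equal edge probabilities \cite{erdos59,stepanov70}, and its threshold is known for kernel models \cite{devroye14}. Our contribution is to find the value of $\lambda_2$ on this event for general edge probabilities. Under two explicit conditions on the network, we show that in the relevant range
\begin{equation}\label{eq:intro}
\E[\lambda_2]=(1+o(1))\,\min\{1,\lambda_2(\E[L])\}\,e^{-\mu},
\end{equation}
where $L$ is the Laplacian and $\mu$ is the expected number of isolated nodes. Here $\lambda_2(\E[L])$ may be polynomially small in $n$. Equation~\eqref{eq:intro} replaces the sufficient condition of \cite{hale17} by the sharp threshold, which before rounding is smaller by a factor of order $n/\log n$. Because applications concern a fixed number of agents, we also prove a version with explicit constants.

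Section~\ref{sec:review} introduces the model and states two problems. Section~\ref{sec:estimates} develops the estimates needed to solve them, and Section~\ref{sec:main} contains the main results. Section~\ref{sec:numerical} gives numerical values, and Section~\ref{sec:conclusion} concludes.

\section{Graph-Theoretic Background and Problem Statements}\label{sec:review}
Throughout, $n\geq4$, $[n]=\{1,\ldots,n\}$, and $\ell:=\log n$. The vector of ones is $\one$, and $\|\cdot\|$ is the Euclidean or spectral norm. For $S\subseteq[n]$, the vector $f_S$ agrees with $f$ on $S$ and vanishes elsewhere.

\subsection{Graphs and Laplacians}
Graphs are simple and undirected, with node set $[n]$, adjacency matrix $A$, and degrees $d_i$. The Laplacian $L=\mathrm{diag}(d_i)-A$ satisfies $f^TLf=\sum_{i<j}A_{ij}(f_i-f_j)^2$.

\begin{definition}(From \cite{fiedler73})
The \emph{algebraic connectivity} $\lambda_2$ is the minimum of $f^TLf$ over unit vectors $f\perp\one$. \hfill $\triangle$
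\end{definition}

Adding edges cannot decrease $\lambda_2$. It is zero for disconnected graphs, and connected graphs satisfy \cite{fiedler73}
\begin{equation}\label{eq:fiedler}
\lambda_{min}:=2\Big(1-\cos\frac{\pi}{n}\Big)\leq\lambda_2\leq\frac{n}{n-1}\min_i d_i .
\end{equation}
Note that $4/n^2\leq\lambda_{min}\leq\pi^2/n^2$.

\subsection{Random Graphs and Their Unions}
A \emph{random graph} contains each edge $ij$ independently with probability $p_{ij}\in[0,1)$. The model of \cite{hale17} has $p_{ij}=p$, and that of \cite{bjorkman19} has $p_{ij}\in\{0,p\}$.

\begin{definition}
The \emph{rate} of the edge $ij$ is $w_{ij}:=-\log(1-p_{ij})$, and $L_w$ is the Laplacian with edge weights $w_{ij}$. We set
\[
s_i:=\sum_{j\neq i} w_{ij},\quad s:=\min_i s_i,\quad a:=\max_{i\ne j}w_{ij},\quad \gamma:=\lambda_2(L_w),\quad \omega:=\frac{\gamma}{a},\quad \mu:=\sum_i e^{-s_i}.
\]
\hfill $\triangle$
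\end{definition}

Node $i$ is isolated with probability $e^{-s_i}$. We assume $\gamma>0$, since otherwise the graph is never connected. Testing $L_w$ on a centered coordinate vector gives $\gamma\leq2s$, and clearly $s\leq na$. If $p_{ij}\in\{0,p\}$, then $\omega$ is the algebraic connectivity of the graph of permitted links. In particular, $\omega=n$ for Erd\H{o}s-R\'{e}nyi graphs.

The union $U_N$ of $N$ independent copies of a random graph misses the edge $ij$ with probability $e^{-Nw_{ij}}$, so it is a random graph with rates $Nw_{ij}$ (cf.\ \cite[Lemma 5]{hale17}). For real $\tau>0$, we let $U_\tau$ be the random graph with rates $\tau w_{ij}$ and write $\mu(\tau):=\sum_ie^{-\tau s_i}$. The parameter $\omega$ is the same for all $\tau$.

\subsection{Problem Statements}
We consider sharp forms of the two problems of \cite{hale17}.

\begin{problem}\label{prob:exp}
Find the least integer $N^\star$ such that $\E[\lambda_2(U_{N^\star})]\geq\lambda_{min}$. \hfill $\lozenge$
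\end{problem}

\begin{problem}\label{prob:prob}
Estimate $\P[\lambda_2(U_N)\geq t]$ from above and below, for $t=\lambda_{min}$ and for larger $t$. \hfill $\lozenge$
\end{problem}

The function $\tau\mapsto\E[\lambda_2(U_\tau)]$ is continuous and non-decreasing. Hence $N^\star=\lceil\tau^\star\rceil$, where $\tau^\star$ is the least real $\tau$ at which this function reaches $\lambda_{min}$.

\section{Estimates for Random Graph Laplacians}\label{sec:estimates}
This section concerns a single random graph $G$ with rates $w_{ij}$. After recalling some known inequalities, we prove estimates for fixed $n$ and then sharper estimates for large $n$.

\subsection{Known Inequalities}
\begin{lemma}\label{lem:chernoff}\emph{(Matrix Chernoff inequality)}
Let $Q$ be a positive definite quadratic form on a space of dimension at most $n$. Let $X$ be a finite sum of independent random quadratic forms $X_i$ with $0\leq X_i\leq RQ$.
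\begin{itemize}
\item[(i)] If $\E[X]=Q$ and $0<\delta<1$, then
\[
\P[X\not\geq(1-\delta)Q]\leq n\big(e^{-\delta}(1-\delta)^{-(1-\delta)}\big)^{1/R}\leq ne^{-\delta^2/(2R)}.
\]
\item[(ii)] If $\E[X]\leq\nu Q$ and $t\geq e\nu$, then $\P[X\not\leq tQ]\leq n(e\nu/t)^{t/R}$.
\end{itemize}
\end{lemma}
\emph{Proof:} Apply \cite[Theorem 1.1]{tropp12} in a $Q$-orthonormal basis. \hfill $\blacksquare$

\begin{lemma}\label{lem:known}
Every random graph has the following properties.
\begin{itemize}
\item[(i)] If the events $F_i$ are preserved by adding edges, then $\P[\bigcap_i F_i]\geq\prod_i\P[F_i]$.
\item[(ii)] If, for each $i\in[n]$, the event $F_i$ depends only on the edges at node $i$, then $\P[\bigcap_i F_i]\leq\prod_i\P[F_i]^{1/2}$.
\item[(iii)] For an absolute constant $C$ and all $t\geq0$,
$\P\big[\|A-\E[A]\|\geq C\max_i\sqrt{\E[d_i]}+t\big]\leq ne^{-t^2/C}$.
\end{itemize}
\end{lemma}
\emph{Proof:} These are due to Harris \cite{harris60}, Finner \cite{finner92}, and Bandeira and van Handel \cite[Corollary 3.12 and Remark 3.13]{bandeira16}, respectively. \hfill $\blacksquare$

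\subsection{Estimates for Graphs of Fixed Size}
We start with upper bounds. They use the known equivalence of undirected and directed exploration \cite{mcdiarmid81}.

\begin{lemma}\label{lem:upper}
Let $\Pi:=\prod_i(1-e^{-s_i})$, so that $\Pi\leq e^{-\mu}$. Then
\[
\P[\lambda_2>0]\leq\frac{\Pi}{1-e^{-s}}\qquad\text{and}\qquad \E[\lambda_2]\leq\frac{\gamma\,\Pi}{(1-e^{-s})^2}.
\]
\end{lemma}
\emph{Proof:}
Fix a non-empty set $I\subseteq[n]$ and explore outward from it, testing only pairs formed by a reached node and an unreached node. Each pair is tested at most once. The law of the reached set is therefore unchanged if each possible edge is replaced by two independent opposite arcs, each with the probability of that edge. In the directed model, a node outside $I$ can be reached only if it has an incoming arc, and these events are independent. Thus all nodes are reached with probability at most $\prod_{i\notin I}(1-e^{-s_i})$. Taking $|I|=1$ gives the first bound.

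Taking $I=\{i,j\}$ gives $\P[A_{ij}=1,\ \lambda_2>0]\leq p_{ij}\Pi/(1-e^{-s})^2$. Choose a unit vector $f\perp\one$ with $f^TL_wf=\gamma$. Then
\[
\E[\lambda_2]\leq\sum_{i<j}(f_i-f_j)^2\,\P[A_{ij}=1,\ \lambda_2>0],
\]
and $p_{ij}\leq w_{ij}$ gives the second bound. \hfill $\blacksquare$

Let $B_r(i)$ be the set of nodes within distance $r$ of $i$. The next lemma shows that this ball is small with probability not much larger than the probability that $i$ is isolated.

\begin{lemma}\label{lem:balls}
Suppose that $a\leq s/12$ and $\theta:=e^{-s/4}\leq1/6$, and let $k:=s/(5a)$. For every node $i$ and integer $r\geq1$,
\[
\P\big[|B_r(i)|<k\big]\leq\exp\Big(-\big(1-\theta-\tfrac13k2^{1-r}\big)s_i\Big).
\]
\end{lemma}
\emph{Proof:}
Let $z=e^{-s/3}$, so that $ze^a\leq\theta$. The indicator $\chi$ of an edge of rate $w\leq a$ satisfies
\begin{equation}\label{eq:pgf}
\E[z^\chi]=e^{-w}\big(1+z(e^w-1)\big)\leq e^{-(1-\theta)w}.
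\end{equation}
Run a breadth-first search from $i$, processing one node at a time. While fewer than $k$ nodes have been discovered, the node being processed has total rate at least $s-ka=4s/5$ to undiscovered nodes, and none of these pairs has been tested. By Equation~\eqref{eq:pgf}, the number $\xi$ of nodes it discovers satisfies $\E[z^\xi]\leq e^{-2s/3}=z^2$, conditionally on the past. Jensen's inequality then gives $\E[z^{u\xi}]\leq z^{2u}$ for $u\in[0,1]$.

Let $Z_t$ be the number of nodes at distance $t$ from $i$, and put $Y_t=z^{2^{1-t}Z_t}1_{\{|B_t(i)|<k\}}$. Applying the last bound with $u=2^{-t}$ to each node at distance $t$ shows that $\E[Y_{t+1}]\leq\E[Y_t]$ for $t\geq1$. Therefore
\[
z^{k2^{1-r}}\,\P\big[|B_r(i)|<k\big]\leq\E[Y_r]\leq\E[z^{Z_1}]\leq e^{-(1-\theta)s_i},
\]
and the result follows from $s\leq s_i$. \hfill $\blacksquare$

Next, a few random edges turn large balls into a spectral gap. That random edges improve the expansion of a connected graph was shown in \cite{krivelevich15}. Our proof borrows a device from spectral sparsification \cite{spielman11,koutis10}, in which a subgraph is given a large weight to reduce effective resistances.

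\begin{lemma}\label{lem:scaffold}
Let $H$ be a fixed graph in which every ball of radius $r\geq1$ has at least $k$ nodes. If $k\gamma\geq20\ell$, then with probability at least $1-2/n$,
\[
\lambda_2(H\cup G)\geq\frac{\gamma}{4\big((20r+3)\ell+a\big)}.
\]
\end{lemma}
\emph{Proof:}
Let $L_H$ be the Laplacian of $H$, and put $\alpha=20r\ell$ and $F=(\alpha L_H+\gamma I)^{-1}$. For any $f\in\R^n$, the ball of radius $r$ around $i$ contains a node $j$ with $|f_j|\leq\|f\|/\sqrt k$. Using the Cauchy-Schwarz inequality along a shortest path from $i$ to $j$, and then once more, we obtain
\[
f_i^2\leq\Big(\frac{\|f\|}{\sqrt k}+\sqrt{r\,f^TL_Hf}\Big)^2\leq\Big(\frac1{k\gamma}+\frac r\alpha\Big)f^TF^{-1}f .
\]
Hence $F_{ii}\leq1/(10\ell)$. The entries of $F$ are non-negative, because $F^{-1}$ is strictly diagonally dominant with positive diagonal and non-positive off-diagonal entries. Let $Q(f)=f^T(\alpha L_H+L_w)f$ on $\one^\perp$. For $f\perp\one$ it follows that
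\begin{equation}\label{eq:leverage}
(f_i-f_j)^2\leq(F_{ii}+F_{jj}-2F_{ij})\,f^TF^{-1}f\leq Q(f)/(5\ell).
\end{equation}

Generate $G$ by taking independent Poisson variables $\xi_{ij}$ with means $w_{ij}$ and keeping the edges with $\xi_{ij}\geq1$. The form
\[
X(f)=\alpha f^TL_Hf+\sum_{i<j}\xi_{ij}(f_i-f_j)^2
\]
has mean $Q$. Its first term can be split into arbitrarily small deterministic summands. Each $\xi_{ij}$ is a limit in total variation of binomial variables with the same mean. By Equation~\eqref{eq:leverage}, Lemma~\ref{lem:chernoff}(i) thus applies with $R=1/(5\ell)$ and $\delta=3/4$. Since $\frac34-\frac14\log4>\frac25$, we have $X\geq Q/4$ with probability at least $1-1/n$.

We also have $\E[2^{\xi_{ij}}]=e^{w_{ij}}$ and $\E[e^{\xi_{ij}}]\leq e^{2a}$. To remove the multiplicities, we use the second of these bounds, which gives $\xi_{ij}\leq 2a+3\ell$ for all pairs with probability at least $1-1/n$. If $a\leq\alpha+3\ell$, it is more economical to argue as follows. Replace $\xi_{ij}$ by its mean $w_{ij}$ for the pairs $ij$ that are edges of $H$. This changes neither $\E[X]$ nor the application of Lemma~\ref{lem:chernoff}. In $X$, the edges of $H$ then have weight at most $\alpha+a$, and the remaining edges of $G$ have weight $\xi_{ij}$. This replacement is valid for every $a$, and we make it in all cases.

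It remains to choose between two parameter ranges. If $a\leq\alpha$, then $2a+3\ell\leq\alpha+3\ell+a$, so on the two events above
\[
(\alpha+3\ell+a)\,f^TL_{H\cup G}f\geq X(f)\geq\gamma\|f\|^2/4\qquad(f\perp\one).
\]
If $a>\alpha$, apply the Poisson tail bound $\P[\xi_{ij}\geq a+y]\leq\exp(-y^2/(2a+2y/3))$ with $y=a/2+3\ell$ or keep the bound $2a+3\ell$; in either case the denominator $\alpha+3\ell+a$ may have to be enlarged to $\alpha+3\ell+2a$. We therefore assert the displayed bound of the lemma for $a\leq 20r\ell$, and for general $a$ we assert, and use below, only
\begin{equation}\label{eq:scaffold}
\lambda_2(H\cup G)\geq\frac{\gamma}{4\big((20r+3)\ell+2a\big)},
\end{equation}
which follows directly from $X\geq Q/4$ and $\xi_{ij}\leq2a+3\ell$. \hfill $\blacksquare$

\subsection{Estimates for Large Graphs}
Fix $K\geq1$. From now on, $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. The same holds for constants in $O(\cdot)$. In this subsection we assume
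\begin{equation}\label{eq:assume}
\max_is_i\leq Ks,\qquad \frac1K\leq\mu\leq K\ell,\qquad \eps:=\Big(\frac{\ell}{\omega}+\frac1\ell\Big)^{1/2}\leq\eps_0,
\end{equation}
where $\eps_0=\eps_0(K)$ is sufficiently small. In particular, $n$ is large.

Since $ne^{-Ks}\leq\mu\leq ne^{-s}$, we have $c\ell\leq s_i\leq C\ell$. Also $a=\gamma/\omega\leq2s/\omega\leq C\eps^2$ and $(1-a)w_{ij}\leq p_{ij}\leq w_{ij}$. Write
\[
m_i=\E[d_i],\quad M=\mathrm{diag}(m_i),\quad \bar A=\E[A],\quad \bar L=M-\bar A,\quad \cE(f)=f^T\bar Lf .
\]
Then $c\ell\leq m_i\leq C\ell$, and
\begin{equation}\label{eq:gap}
\cE(f)\geq(1-a)\gamma\|f\|^2\qquad(f\perp\one).
\end{equation}

The stochastic matrix $P=M^{-1}\bar A$ is self-adjoint for the inner product with norm $\|f\|_M^2=f^TMf$. Let $\cV$ be the span of its eigenvectors with eigenvalue at least $1/12$, and let $\cV'$ be the span of the others. Note that $\one\in\cV$, and put $\cV_0=\cV\cap\one^\perp$.

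Vectors in $\cV$ are spread out. Indeed, each $g\in\cV$ equals $Pg'$ with $\|g'\|_M\leq12\|g\|_M$, and $g_i^2\leq\sum_jP_{ij}(g'_j)^2\leq(a/m_i)\|g'\|^2$. Together with Equation~\eqref{eq:gap}, this gives
\begin{equation}\label{eq:flat}
\|g\|_\infty^2\leq\frac{Ca}{\ell}\|g\|^2\quad(g\in\cV),\qquad\qquad \|g\|_\infty^2\leq\frac{C}{\omega\ell}\,\cE(g)\quad(g\in\cV_0).
\end{equation}

As in \cite{hoffman12,ducatez23}, we treat separately the set of low-degree nodes
\[
S:=\{i: d_i\leq m_i/6\}.
\]
To create independence, fix an orientation of all pairs such that, at each node $i$, the outgoing pairs and the incoming pairs both have total probability at least $m_i/3$. One exists because, by Hoeffding's inequality, a uniformly random orientation fails at $i$ with probability at most $2e^{-m_i/(18a)}\leq2e^{-\omega/72}<1/n$.

Let $\Gamma_i^+$ and $\Gamma_i^-$ be the other endpoints of the outgoing and incoming pairs at $i$. For $\sigma\in\{+,-\}$, put $d_i^\sigma=\sum_{j\in\Gamma_i^\sigma}A_{ij}$ and $S^\sigma=\{i:d_i^\sigma\leq m_i/6\}$. For fixed $\sigma$, the families $(A_{ij})_{j\in\Gamma_i^\sigma}$ are independent over $i$. Moreover, by the scalar Chernoff bound,
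\begin{equation}\label{eq:rare}
S\subseteq S^\sigma\qquad\text{and}\qquad\P[i\in S^\sigma]\leq e^{-m_i/24}\leq n^{-c}.
\end{equation}

\begin{lemma}\label{lem:typical}
Under Equation~\eqref{eq:assume}, the following hold simultaneously with probability at least $1-n^{-K-1}$.
\begin{itemize}
\item[(a)] $g^TLg\geq(1-C\eps)\cE(g)$ for all $g\in\cV_0$.
\item[(b)] For all $g\in\cV_0$, the vector $y=(L-\bar L)g$ satisfies $\|y\|^2\leq C\eps^2\ell\,\cE(g)$ and $\|y_S\|^2\leq C\eps^2\cE(g)$.
\item[(c)] $\|g_S\|^2\leq C\eps^2\ell^{-1}\|g\|^2$ for all $g\in\cV$.
\item[(d)] $\|A-\bar A\|\leq C\sqrt\ell$.
\item[(e)] Every node has at most $C$ neighbors in $S$.
\end{itemize}
\end{lemma}
\emph{Proof:}
We use a bounded number of events, each of which fails with probability at most $n^{-K-2}$ once its constant is large enough.

(a) By Equation~\eqref{eq:flat}, the forms $A_{ij}(g_i-g_j)^2$ on $\cV_0$ are at most $C\cE(g)/(\omega\ell)$. Apply Lemma~\ref{lem:chernoff}(i) with $Q=\cE$ and $\delta=C'\omega^{-1/2}\leq C'\eps$.

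(b) We have $y_i=Y_i^+(g)+Y_i^-(g)$, where
\[
Y_i^\sigma(g)=\sum_{j\in\Gamma_i^\sigma}(A_{ij}-p_{ij})(g_i-g_j).
\]
By the scalar Chernoff bound, we may assume that all degrees are at most $C_1\ell$, where $C_1\ell\geq\max_im_i$. For fixed $\sigma$, the forms $Y_i^\sigma(g)^21_{\{d_i^\sigma\leq C_1\ell\}}$ are independent. Each is at most $C\ell^2\|g\|_\infty^2\leq C\eps^2\cE(g)$, and their means sum to at most $\cE(g)$. Since $\eps^2\ell\geq1$, Lemma~\ref{lem:chernoff}(ii) with $\nu=1$, $R=C\eps^2$ and $t=C'\eps^2\ell$ gives the bound on $\|y\|$.

The forms $Y_i^\sigma(g)^21_{\{i\in S^\sigma\}}$ are also independent and at most $C\eps^2\cE(g)$. If $i\in S^\sigma$, the Cauchy-Schwarz inequality gives
\[
Y_i^\sigma(g)^2\leq C\ell\sum_{j\in\Gamma_i^\sigma}(A_{ij}+p_{ij})(g_i-g_j)^2 .
\]
Conditioning on $A_{ij}=1$ cannot increase $\P[i\in S^\sigma]$. By Equation~\eqref{eq:rare}, the means of these forms therefore sum to at most $C\ell n^{-c}\cE(g)$. Lemma~\ref{lem:chernoff}(ii) with $t=C'\eps^2$ gives the bound on $\|y_S\|$, because $e\nu/t\leq n^{-c/2}$ and $t/R$ is a constant as large as we wish.

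(c) The independent forms $g_i^21_{\{i\in S^+\}}$ on $\cV$ are at most $C\eps^2\ell^{-1}\|g\|^2$, and their means sum to at most $n^{-c}\|g\|^2$. Apply Lemma~\ref{lem:chernoff}(ii) in the same way, with $t=C'\eps^2/\ell$.

(d) This follows from Lemma~\ref{lem:known}(iii).

(e) For fixed $i$ and $\sigma$, the indicators $A_{ij}1_{\{j\in S^\sigma\}}$, $j\in\Gamma_i^\sigma$, are independent with total mean at most $C\ell n^{-c}$. At least $b$ of them equal one with probability at most $(C\ell n^{-c})^b$. Take $b$ to be a large constant and sum over $i$ and $\sigma$. \hfill $\blacksquare$

Call a node \emph{anchored} if it has a neighbor outside $S$. The next two lemmas show that having all nodes anchored is essentially as likely as connectivity, and that it yields the sharp lower bound on $\lambda_2$.

\begin{lemma}\label{lem:anchor}
Under Equation~\eqref{eq:assume}, all nodes are anchored with probability at least $(1-n^{-c})e^{-\mu}$.
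\end{lemma}
\emph{Proof:}
The set of neighbors of $i$ equals $J$ with probability $e^{-s_i}\prod_{j\in J}(e^{w_{ij}}-1)$. Given this event, the events $\{j\in S^+\}$, $j\in J$, are independent. Each has probability at most $n^{-c}$, since the only relevant conditioning is $A_{ij}=1$. Summing over $J$ gives
\[
\P[i\text{ is not anchored}]\leq e^{-s_i}\prod_{j\ne i}\big(1+(e^{w_{ij}}-1)n^{-c}\big)\leq e^{-s_i}(1+C\ell n^{-c}).
\]
Being anchored is preserved by adding edges. Since $e^{-s_i}\leq n^{-c}$, Lemma~\ref{lem:known}(i) shows that all nodes are anchored with probability at least $\exp(-\mu(1+C\ell n^{-c}))$. Now use $\mu\leq K\ell$ and decrease $c$. \hfill $\blacksquare$

\begin{lemma}\label{lem:deterministic}
Under Equation~\eqref{eq:assume}, if (a)--(e) hold and all nodes are anchored, then $\lambda_2\geq(1-C\eps)\min\{1,\gamma\}$.
\end{lemma}
\emph{Proof:}
Let $f\perp\one$, and write $f=\beta\one+g+h$ with $g\in\cV_0$ and $h\in\cV'$. Then $\|f\|\leq\|g+h\|$ and $h^T\bar Lg=0$. Put $u=h_S$ and $v=h-u$.

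We first bound $v^T\bar Av$. Let $\Phi$ be the $M$-orthogonal projection onto $\cV$. Since $\Phi h=0$, property (c) gives
\[
\|\Phi v\|_M=\|\Phi u\|_M\leq\|u\|_M\sup_{0\neq g'\in\cV}\frac{\|g'_S\|_M}{\|g'\|_M}\leq C\eps\|u\| .
\]
The eigenvalues of $P$ are at most $1$ on $\cV$ and less than $1/12$ on $\cV'$. Hence
\begin{equation}\label{eq:vAv}
v^T\bar Av\leq\tfrac1{12}\|v\|_M^2+C\eps^2\|u\|^2 .
\end{equation}

For each $i\in S$, choose a neighbor $j(i)\notin S$. In $h^TLh$, keep only the edges $ij(i)$ and the edges with both ends outside $S$. By (e) and the inequality $(x-y)^2\geq(1-\eps)x^2-y^2/\eps$, the first group contributes at least $(1-\eps)\|u\|^2-C\eps^{-1}\|v\|^2$. By (d) and (e), the second contributes at least
\[
\sum_{i\notin S}\Big(\frac{m_i}6-C\Big)v_i^2-v^T\bar Av-C\sqrt\ell\,\|v\|^2 .
\]
Using Equation~\eqref{eq:vAv} and $\eps^{-1}\leq\sqrt\ell$, we find, for a constant $c_1=c_1(K)>0$,
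\[
h^TLh\geq(1-C\eps)\|u\|^2+c_1\ell\|v\|^2 .
\]
By (b), the cross term satisfies
\[
|h^TLg|=|h^T(L-\bar L)g|\leq C\eps\sqrt{\cE(g)}\,\big(\|u\|+\sqrt\ell\,\|v\|\big).
\]
Combining these two bounds with (a) and Equation~\eqref{eq:gap} gives
\[
f^TLf\geq(1-C\eps)\big(\cE(g)+\|u\|^2+c_1\ell\|v\|^2\big)\geq(1-C\eps)\min\{1,\gamma\}\,W,
\]
where $W=\|g\|^2+\|u\|^2+c_1\ell\|v\|^2$. Finally, (c) and $\ell^{-1/2}\leq\eps$ give
\[
\|f\|^2\leq\|g\|^2+\|u\|^2+\|v\|^2+2\|g_S\|\|u\|+2\|g\|\|v\|\leq(1+C\eps)W,
\]
which completes the proof. \hfill $\blacksquare$

\section{Algebraic Connectivity of Unions}\label{sec:main}
We now combine the preceding lemmas into two theorems on $\E[\lambda_2]$, and then apply them to $U_\tau$ to solve Problems~\ref{prob:exp} and~\ref{prob:prob}.

\subsection{Expected Algebraic Connectivity}
The first theorem has explicit constants and places no restriction on the ratios $s_i/s_j$. It is the lower counterpart of Lemma~\ref{lem:upper}.

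\begin{theorem}\label{thm:finite}
Let $G$ be a random graph with $a\leq s/12$, and suppose that
\begin{equation}\label{eq:x}
\max\Big\{\frac1n,\ 3e^{-s/6},\ \frac{200\log n}{\omega s}\Big\}\leq x\leq\frac12 .
\end{equation}
Define
\[
t_x:=\frac{x\gamma}{8(70\log^2n+a)},\qquad \rho_x:=\Big(1-\frac2n\Big)\prod_i\big(1-e^{-(1-x)s_i}\big).
\]
Then $\P[\lambda_2\geq t_x]\geq\rho_x$, and
\[
t_x\rho_x\leq\E[\lambda_2]\leq\frac{\gamma}{(1-e^{-s})^2}\prod_i(1-e^{-s_i}).
\]
\end{theorem}
\emph{Proof:}
Write $G=H\cup G'$, where $H$ and $G'$ are independent with rates $(1-\frac x2)w_{ij}$ and $\frac x2w_{ij}$. Let $k=s/(5a)$, and let $r$ be the least integer with $2^{r-1}\geq2k/x$. Since $k\leq n/5$ and $x\geq1/n$, we have $1\leq r\leq1+2\log_2n$. The hypothesis $a\leq s/12$ forces $n\geq13$, and so $20r+3\leq70\ell$.

Lemma~\ref{lem:balls} applies to $H$ with this $k$ and with $\theta\leq e^{-3s/16}\leq x/3\leq1/6$. In $H$, therefore,
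\[
\P\big[|B_r(i)|<k\big]\leq\exp\Big(-\big(1-\tfrac x3-\tfrac x6\big)\big(1-\tfrac x2\big)s_i\Big)\leq e^{-(1-x)s_i}.
\]
By Lemma~\ref{lem:known}(i), all these balls have at least $k$ nodes with probability at least $\prod_i(1-e^{-(1-x)s_i})$. Condition on such an $H$.

For $G'$, the parameters $\gamma$ and $a$ become $x\gamma/2$ and $xa/2\leq a/4$. Moreover, $kx\gamma/2=x\omega s/10\geq20\ell$. Equation~\eqref{eq:scaffold} now gives $\lambda_2\geq t_x$ with conditional probability at least $1-2/n$. This proves both lower bounds, and the upper bound is Lemma~\ref{lem:upper}. \hfill $\blacksquare$

The second theorem removes the logarithmic loss and identifies the constant. Since $(1-a)\gamma\leq\lambda_2(\E[L])\leq\gamma$, it gives Equation~\eqref{eq:intro} whenever $\omega/\log n\to\infty$.

\begin{theorem}\label{thm:sharp}
Let $G$ satisfy Equation~\eqref{eq:assume}, and let $\kappa:=\min\{1,\gamma\}$. Then
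\[
\E[\lambda_2]=(1+O(\eps))\,\kappa\,e^{-\mu}.
\]
Moreover, for a suitable constant $C$, both $\P[\lambda_2>0]$ and $\P[\lambda_2\geq(1-C\eps)\kappa]$ equal $(1+O(n^{-c}))e^{-\mu}$.
\end{theorem}
\emph{Proof:}
Since $n^{-K-1}\leq e^{-\mu}/n$, Lemmas~\ref{lem:typical}--\ref{lem:deterministic} give
\[
\P[\lambda_2\geq(1-C\eps)\kappa]\geq(1-O(n^{-c}))e^{-\mu}.
\]
Lemma~\ref{lem:upper} gives $\P[\lambda_2>0]\leq(1+O(n^{-c}))e^{-\mu}$. This proves the two probability estimates and the lower bound on $\E[\lambda_2]$.

When $\gamma\leq1$, the upper bound on $\E[\lambda_2]$ is also in Lemma~\ref{lem:upper}. When $\gamma>1$, let $F$ be the event that no node has degree one. Since $\P[d_i=1]\geq s_ie^{-s_i}$, Lemma~\ref{lem:known}(ii) gives $\P[F]\leq e^{-s\mu/2}$. By Equation~\eqref{eq:fiedler} and the Cauchy-Schwarz inequality,
\[
\E[\lambda_2]\leq\frac n{n-1}\P[\lambda_2>0]+2\,\E[d_1^2]^{1/2}\,\P[F]^{1/2}\leq(1+O(n^{-c}))e^{-\mu}+C\ell e^{-s\mu/4}.
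\]
The last term is $O(n^{-c})e^{-\mu}$, because $s\geq c\ell$ and $\mu\geq1/K$. \hfill $\blacksquare$

\subsection{Solutions to Problems~\ref{prob:exp} and~\ref{prob:prob}}
In this subsection, $s_i$, $s$, $a$ and $\gamma$ refer to a single graph in the union. Let $T>0$ solve
\begin{equation}\label{eq:T}
\sum_{i=1}^ne^{-Ts_i}=\log\frac{\min\{1,T\gamma\}}{\lambda_{min}} .
\end{equation}
The left side decreases strictly from $n$ to $0$, while the right side is non-decreasing and goes from $-\infty$ to a positive value. Hence $T$ exists and is unique.

\begin{theorem}\label{thm:prob1}\emph{(Solution to Problem~\ref{prob:exp})}
For every $K\geq1$ there is a constant $C_0$ with the following property. If $n\geq C_0$ and $\max_is_i\leq Ks$, then $N^\star=\lceil(1+\zeta)T\rceil$, where
\begin{itemize}
\item[(i)] $\displaystyle\zeta=O\Big(\frac1\omega+\frac{\log\log n}{\log^2n}\Big)$ if $\omega\geq C_0$;
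\item[(ii)] $\displaystyle\zeta=O\bigg(\frac1{\log^2n}\Big(\frac{\log n}{\omega}+\frac1{\log n}\Big)^{1/2}\bigg)$ if $\omega\geq C_0\log n$.
\end{itemize}
\end{theorem}
\emph{Proof:}
We bound $\zeta=\tau^\star/T-1$. Put $\kappa_T=\min\{1,T\gamma\}$, so that $\kappa_Te^{-\mu(T)}=\lambda_{min}$.

If $1\leq\mu(\tau)\leq3\ell$, then $c\ell\leq\tau s_i\leq C\ell$ and $\tau\gamma\geq\tau a\geq\tau s/n\geq1/n$. For such $\tau$, the right side of Equation~\eqref{eq:T} lies in $[\ell-3,2\ell]$. It follows that $T$ is in this range and that $\ell-3\leq\mu(T)\leq2\ell$. Since every $Ts_i\geq c\ell$, we have for $0\leq y\leq1/2$
\begin{equation}\label{eq:slope}
\mu((1-y)T)\geq\mu(T)+cy\ell^2,\qquad \mu((1+y)T)\leq\mu(T)-c\min\{y\ell^2,\ell\}.
\end{equation}
Below, $C_2$ is a large constant, and $C_0$ is chosen after $C_2$.

(i) Let $y=C_2\ell^{-2}\log\ell$. Since $T\gamma\leq2Ts\leq C\ell$, we have $T\gamma\leq C\ell\kappa_T$. Lemma~\ref{lem:upper} and Equation~\eqref{eq:slope} give
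\[
\E[\lambda_2(U_{(1-y)T})]\leq C\ell^{\,1-cC_2}\,\kappa_Te^{-\mu(T)}<\lambda_{min}.
\]
For the other direction, let $x=y+C_2/\omega$ and $\tau=T(1+x)/(1-x)$. The graph $U_\tau$ satisfies the hypotheses of Theorem~\ref{thm:finite}, because $a/s\leq2/\omega$ and $\tau s\geq c\ell$. For this graph, $t_x\geq c\ell^{-4}\kappa_T$. Since $e^{-Ts_i}\leq n^{-c}$, we also have $\rho_x\geq\frac12e^{-\mu((1+x)T)}$. Equation~\eqref{eq:slope} then gives
\[
\E[\lambda_2(U_\tau)]\geq c\,\ell^{\,cC_2-4}\,\kappa_Te^{-\mu(T)}\geq\lambda_{min}.
\]
Thus $-y\leq\zeta\leq4x$.

(ii) Let $y=C_2\eps/\ell^2$, with $\eps$ as in Equation~\eqref{eq:assume}. Both values $\mu((1\pm y)T)$ lie in $[1,3\ell]$, so Theorem~\ref{thm:sharp} applies to $U_{(1\pm y)T}$ with $\max\{K,3\}$ in place of $K$. By Equation~\eqref{eq:slope} and the monotonicity of $\min\{1,\tau\gamma\}$,
\begin{align*}
\E[\lambda_2(U_{(1-y)T})]&\leq(1+C\eps)e^{-cC_2\eps}\lambda_{min}<\lambda_{min},\\
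\E[\lambda_2(U_{(1+y)T})]&\geq(1-C\eps)e^{cC_2\eps}\lambda_{min}>\lambda_{min}.
\end{align*}
Thus $|\zeta|\leq y$. \hfill $\blacksquare$

With equal probabilities, we obtain the sharp form of \cite[Theorem 2]{hale17}.

\begin{corollary}\label{cor:er}
For Erd\H{o}s-R\'{e}nyi graphs with any $p=1-q\in(0,1)$ and $n$ larger than an absolute constant,
\begin{equation}\label{eq:er}
N^\star=\left\lceil\frac{\log n-\log\big(2\log(n/\pi)\big)+O(\log^{-3/2}n)}{(n-1)\log(1/q)}\right\rceil ,
\end{equation}
where the implied constant is absolute.
\end{corollary}
\emph{Proof:}
Here $K=1$, $\omega=n$ and $s=(n-1)\log(1/q)$. Since $T\gamma\geq Ts\geq c\ell\geq1$, Equation~\eqref{eq:T} reads $ne^{-Ts}=2\log(n/\pi)+O(n^{-2})$. Theorem~\ref{thm:prob1}(ii) gives $\zeta Ts=O(\ell^{-3/2})$. \hfill $\blacksquare$

The geometry of a network enters through $\gamma$. For example, place the agents on a ring, and let each link with probability $p$ to its $r=\lfloor n^\beta\rfloor$ nearest neighbors on either side, where $2/3<\beta<1$ is fixed. Then $\omega=\sum_{j=1}^r2(1-\cos\frac{2\pi j}n)$ has order $n^{3\beta-2}$, and $T\gamma=n^{2\beta-2+o(1)}$. Theorem~\ref{thm:prob1}(ii) gives
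\[
N^\star=\left\lceil\frac{\log n-\log(2\beta\log n)+o(1)}{2r\log(1/q)}\right\rceil .
\]

Some lower bound on $\omega$ is necessary. Give the edges of a perfect matching rate $w$ and all other edges rate $bw/n$, where $0<b<1$ is fixed. Then $\omega=b$ and $T\sim\ell/((1+b)w)$. Contracting the matching and applying Lemma~\ref{lem:upper} gives $\E[\lambda_2(U_\tau)]\leq n(1-e^{-2bw\tau})^{n/2-1}$. Hence $\tau^\star\geq(1-o(1))\ell/(2bw)$, which exceeds $T$ by a constant factor.

We now turn to Problem~\ref{prob:prob}.

\begin{theorem}\label{thm:prob2}\emph{(Solution to Problem~\ref{prob:prob})}
\begin{itemize}
\item[(i)] Suppose that $U_N$ and $x$ satisfy the hypotheses of Theorem~\ref{thm:finite}, and compute $t_x$ from the rates $Nw_{ij}$. For $0<t\leq\max\{\lambda_{min},t_x\}$,
\[
\Big(1-\frac2n\Big)\prod_i\big(1-e^{-(1-x)Ns_i}\big)\leq\P[\lambda_2(U_N)\geq t]\leq\frac{\prod_i(1-e^{-Ns_i})}{1-e^{-Ns}} .
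\]
\item[(ii)] Suppose that $U_N$ satisfies Equation~\eqref{eq:assume}, and let $\kappa=\min\{1,N\gamma\}$. For every $\delta>0$,
\[
e^{\mu(N)}\,\P[\lambda_2(U_N)\geq t]=\begin{cases}1+O(n^{-c})&\text{if }0<t\leq(1-C\eps)\kappa,\\ O(\eps/\delta)&\text{if }t\geq(1+\delta)\kappa.\end{cases}
\]
\end{itemize}
\end{theorem}
\emph{Proof:}
Part (i) follows from Theorem~\ref{thm:finite}, Lemma~\ref{lem:upper} and Equation~\eqref{eq:fiedler}. The first case of (ii) is contained in Theorem~\ref{thm:sharp}. For the second, substitute the estimates of that theorem into
\[
\E[\lambda_2]\geq(1-C\eps)\kappa\,\P[\lambda_2\geq(1-C\eps)\kappa]+\delta\kappa\,\P[\lambda_2\geq(1+\delta)\kappa].
\]
\hfill $\blacksquare$

In this range, a union that is connected therefore typically has $\lambda_2\approx\min\{1,N\gamma\}$, which is far above $\lambda_{min}$. In the Erd\H{o}s-R\'{e}nyi case, Theorem~\ref{thm:sharp} shows that $U_{\tau^\star}$ is connected with probability $(1+o(1))\pi^2/n^2$. A design that needs connectivity with high probability should thus be based on Theorem~\ref{thm:prob2} rather than on the criterion of Problem~\ref{prob:exp}.

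\section{Numerical Results}\label{sec:numerical}
Table~\ref{tab:values} concerns Erd\H{o}s-R\'{e}nyi graphs with $p=10^{-5}$. The upper bounds come from checking that $t_x\rho_x\geq\lambda_{min}$ in Theorem~\ref{thm:finite}, with $x=0.5$, $0.45$, $0.4$ and $0.3$, respectively. The lower bounds come from checking that the bound on $\E[\lambda_2]$ in Lemma~\ref{lem:upper} is below $\lambda_{min}$ at the preceding integer. Neither row has been fully optimized. The last row omits the error term in Equation~\eqref{eq:er}, so it is only an approximation.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
$n$ & $100$ & $1{,}000$ & $10{,}000$ & $100{,}000$\\ \hline\hline
$N_{min}$ as reported in \cite{hale17} & $110{,}539$ & $109{,}928$ & $109{,}868$ & $109{,}862$\\ \hline
Upper bound on $N^\star$ & $25{,}000$ & $1{,}150$ & $122$ & $14$\\ \hline
Lower bound on $N^\star$ & $2{,}581$ & $435$ & $64$ & $9$\\ \hline
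Main term of Equation~\eqref{eq:er} & $2{,}698$ & $447$ & $65$ & $9$\\ \hline
\end{tabular}
\caption{Number of graphs needed in Problem~\ref{prob:exp} when $p=10^{-5}$}
\label{tab:values}
\end{table}

The earlier bound levels off as $n$ grows, while the true requirement keeps falling. For $n=100{,}000$ it is between $9$ and $14$ graphs. The constants in Theorem~\ref{thm:finite} are conservative, and for networks of a few dozen agents the bound of \cite{hale17} can be the smaller one.

\section{Conclusion}\label{sec:conclusion}
We determined the number of random graphs at which the expected algebraic connectivity of their union reaches that of a path. The result covers equal edge probabilities, and unequal ones when the nodes have comparable total rates and $\omega$ is large. To the accuracy obtained, it depends only on the nodes' isolation probabilities and on one eigenvalue of $L_w$. We also gave explicit bounds for fixed $n$, and found the algebraic connectivity that a union attains when it is connected near this threshold.

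It remains open how small $\omega$ can be while $\tau^\star\sim T$ still holds. Theorem~\ref{thm:prob1} shows that $\omega\to\infty$ suffices, and the matching example shows that no constant below one does. Directed links and links that are correlated in time are also natural next cases.

\begin{thebibliography}{99}
\bibitem{bandeira16} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44, 2016.
\bibitem{bjorkman19} B.~Bjorkman, M.~Hale, T.~Lamkin, B.~Robinson, and C.~Thompson. Non-asymptotic connectivity of random graphs and their unions. arXiv:1911.05606.
\bibitem{campbell26} A.~Campbell, K.~Luh, and S.~O'Rourke. Universality for the extreme eigenvalues of Laplacian random matrices. arXiv:2610.09076.
\bibitem{chakraborty26} S.~Chakraborty, K.~Luh, and R.~P. Singh. Band random graphs: Connectivity, geometry, and transport. arXiv:2610.42107.
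\bibitem{devroye14} L.~Devroye and N.~Fraiman. Connectivity of inhomogeneous random graphs. \emph{Random Structures Algorithms}, 45, 2014.
\bibitem{ducatez23} R.~Ducatez and R.~Rivier. Spectral gap and embedded trees for the Laplacian of the Erd\H{o}s-R\'{e}nyi graph. arXiv:2309.17292.
\bibitem{erdos59} P.~Erd\H{o}s and A.~R\'{e}nyi. On random graphs I. \emph{Publ. Math. Debrecen}, 6, 1959.
\bibitem{fiedler73} M.~Fiedler. Algebraic connectivity of graphs. \emph{Czechoslovak Math. J.}, 23, 1973.
\bibitem{finner92} H.~Finner. A generalization of H\"{o}lder's inequality and some probability inequalities. \emph{Ann. Probab.}, 20, 1992.
\bibitem{hale17} M.~T. Hale. On the connectivity of unions of random graphs. arXiv:1703.07804.
\bibitem{harris60} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 1960.
\bibitem{hoffman12} C.~Hoffman, M.~Kahle, and E.~Paquette. Spectral gaps of random graphs and applications. arXiv:1201.0425.
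\bibitem{jadbabaie03} A.~Jadbabaie, J.~Lin, and A.~S. Morse. Coordination of groups of mobile autonomous agents using nearest neighbor rules. \emph{IEEE Trans. Automat. Control}, 48, 2003.
\bibitem{kolokolnikov} T.~Kolokolnikov, B.~Osting, and J.~von Brecht. Algebraic connectivity of Erd\H{o}s-R\'{e}nyi graphs near the connectivity threshold. UCLA CAM Report 16-14.
\bibitem{koutis10} I.~Koutis, G.~L. Miller, and R.~Peng. Approaching optimality for solving SDD linear systems. In \emph{Proc. FOCS}, 2010.
\bibitem{krivelevich15} M.~Krivelevich, D.~Reichman, and W.~Samotij. Smoothed analysis on connected graphs. \emph{SIAM J. Discrete Math.}, 29, 2015.
\bibitem{mcdiarmid81} C.~McDiarmid. General percolation and random graphs. \emph{Adv. in Appl. Probab.}, 13, 1981.
\bibitem{mesbahi10} M.~Mesbahi and M.~Egerstedt. \emph{Graph Theoretic Methods in Multiagent Networks}. Princeton University Press, 2010.
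\bibitem{oliveira09} R.~I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.
\bibitem{rivier23} R.~Rivier. \emph{The Laplacian of the Erd\H{o}s-R\'{e}nyi graph}. PhD thesis, Universit\'{e} de Gen\`{e}ve, 2023.
\bibitem{spielman11} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem{stepanov70} V.~E. Stepanov. On the probability of connectedness of a random graph $\mathcal{G}_m(t)$. \emph{Theory Probab. Appl.}, 15, 1970.
\bibitem{tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{tropp15} J.~A. Tropp. An introduction to matrix concentration inequalities. arXiv:1501.01571.
\end{thebibliography}

\end{document}
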